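# Polynomial-time Learning of OR-gate Distributions with Arbitrary Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of OR gates over independent hidden bits is among the simplest nonlinear generative models. The learning algorithm of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie (1994) takes time $\mathrm{poly}(n)\,k^{O(k)}$ for $n$ outputs of fan-in $k$ over uniform bits. This leaves open whether the whole class is learnable in polynomial time. We prove that it is. More generally, for arbitrary wiring and arbitrary unknown biases, we learn a generator to total variation error $\varepsilon$ in time $\mathrm{poly}(n,2^k,1/\varepsilon)$. The algorithm does not recover the wiring, which can require $k^{\Omega(k)}$ samples. It measures those overlaps between gates that the samples expose and matches them by a linear program. The main technical result is that every solution of this program generates nearly the correct distribution.

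## 1 INTRODUCTION

Many generative models explain binary data as a union of hidden causes. A pixel is covered if some object covers it, and a symptom is present if some disease produces it. With independent causes and deterministic links, such a model is a depth-one circuit of OR gates whose inputs are never observed. It is also the noiseless case of the two-layer noisy-OR network.

Kearns et al. (1994) studied this class in the paper that introduced their computational model of distribution learning. For uniform hidden bits and fan-in $k$, they reconstruct the circuit in time $\mathrm{poly}(n)\,k^{O(k)}$, which is polynomial for $k=O(\log n/\log\log n)$. Gates of fan-in well above $\log(n/\varepsilon)$ can be treated as constant. Their method therefore learns the unrestricted class in time $(n/\varepsilon)^{O(\log\log(n/\varepsilon))}$. We know of no better published bound for arbitrary wiring.

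However, neither of the two usual approaches can reach polynomial time. Exact reconstruction needs superpolynomially many samples at logarithmic fan-in. Matching marginals of bounded order also fails, because two circuits can agree on all such marginals and still be far apart. Section 5 gives both examples.

We therefore learn a different circuit with nearly the same output law. Its weights match the true ones on a data-dependent family of high-order overlaps. The danger is that the new circuit might often produce outputs that depend on overlaps we could not measure. To exclude this, we partition the segment between the true and learned weights uniformly, and bound how much the probability of such outputs can grow on each interval. Our contributions are as follows.

- We learn OR-gate distributions of unbounded fan-in over uniform bits in time $\mathrm{poly}(n,1/\varepsilon)$, in total variation or in KL divergence (Theorem 4.11).
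- For fan-in $k$, we allow arbitrary unknown biases and obtain time $\mathrm{poly}(n,2^k,1/\varepsilon)$. No lower bound on the biases, bound on the fan-out, or identifiability condition is needed (Theorem 4.10).
- We show that in any finite set of Boolean points, low-degree polynomials isolate enough points that the coordinates take few patterns on the rest. This yields a comparison inequality for circuits with matching low-order marginals (Lemmas 4.7 and 4.8).

## 2 RELATED WORK

**Learning OR and Noisy-OR Networks.** The closest work is Kearns et al. (1994), from which we take the idea of reading the size of a union of input sets from the probability that the corresponding outputs are all zero. Kearns and Mansour (1998) extend exact reconstruction to noisy-OR networks under restrictions that include limited fan-in and few weight values. Halpern and Sontag (2013) assume that the wiring is known. Jernite et al. (2013) require it to be quartet-learnable, and Arora et al. (2017) analyze random weights. These later results allow noisy links, which we do not, but they do not give polynomial time for arbitrary wiring of logarithmic fan-in.

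**Set Systems and Monotone Events.** Linial and Nisan (1990) and Kahn et al. (1996) study how far low-order intersections determine a union. Our examples use the parity construction from that literature. Our candidate list rests on a robust form of the fact that a $k$-dimensional space contains at most $2^k$ Boolean vectors (Odlyzko, 1981). The merging of probes resembles state merging for probabilistic automata (Ron et al., 1995). Lemma A.1 is a polynomial form of partial identification (Wigderson and Yehudayoff, 2012). Lemma 4.7 is related in spirit to the structure theorem of Gishboliner et al. (2022) for coordinatewise products. The comparison inequality uses the duality between fractional covers and spread measures (Talagrand, 2010; Frankston et al., 2021).

**Table 1: Main notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $T$ | outputs equal to zero | $w,\ \nu$ | true and learned mask measures |
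| $N$ | mask of a hidden bit | $P_\mu$ | law of $T$ under $\mu$ |
| $H(B)$ | masks that meet $B$ | $\mu^Z$ | projection of $\mu$ onto $Z$ |
| $A_i$ | true masks containing $i$ | $U_i(B)$ | trace of $B$ at output $i$ |

## 3 BACKGROUND AND PROBLEM FORMULATION

### 3.1 OR-gate Distributions and Mask Measures

**Definition 3.1 (OR-gate distribution).** Let $x_j\sim\mathrm{Bernoulli}(p_j)$ be finitely many independent hidden bits, and let $S_1,\dots,S_n$ be sets of their indices. The OR-gate distribution is the law of $y\in\{0,1\}^n$, where $y_i=\bigvee_{j\in S_i}x_j$. The fan-in of output $i$ is $|S_i|$.

We identify subsets of $[n]$ with Boolean vectors and record a sample by its zero set $T=\{i:y_i=0\}$.

**Definition 3.2 (Mask measure).** A mask is a nonempty set $N\subseteq[n]$. Given a finite nonnegative measure $\mu$ on masks, activate each $N$ independently with probability $1-e^{-\mu(N)}$. Let $P_\mu$ be the law of the set $T$ of points that lie in no active mask. Write $H(B)=\{N:N\cap B\ne\emptyset\}$ and $H(i)=H(\{i\})$, so that
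$$P_\mu(B\subseteq T)=e^{-\mu(H(B))}.\tag{1}$$
For $Z\subseteq[n]$, the projection $\mu^Z$ is the image of $\mu$ under $N\mapsto N\cap Z$, with the mass at $\emptyset$ removed.

If all $p_j<1$, an OR-gate distribution equals $P_w$, where hidden bit $j$ adds $-\ln(1-p_j)$ to the weight of the mask $\{i:j\in S_i\}$. We write $A_i=\operatorname{supp}w\cap H(i)$.

### 3.2 Learning Model and Learning Goal

The learner receives independent samples, a fan-in bound $k$, and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it must output a generator whose law is within total variation distance $\varepsilon$ of the target.

We first normalize the problem. Increase $k$ if necessary so that $2^k\ge 8n/\varepsilon$. Estimate each $\Pr(y_i=0)$ to accuracy $\varepsilon/(8n)$, and replace output $i$ by the constant $1$ if the estimate is below $\varepsilon/(4n)$. This costs at most $3\varepsilon/8$ in total variation. The remaining outputs, renumbered as $[n]$, have a law $P_w$ with
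$$n\le 2^k,\qquad 1/\varepsilon\le 2^k,\qquad |A_i|\le k,\qquad P_w(i\in T)\ge 2^{-k}.\tag{2}$$
The fan-in bound is thus needed only for outputs with $\Pr(y_i=0)\ge\varepsilon/(8n)$.

We use two accuracy parameters,
$$\eta=2^{-C_1k},\qquad \tau=2^{-C_2k}.$$
The notation $X\lesssim Y$ means $X\le 2^{Ck}Y$ for an absolute constant $C$ that does not depend on $C_1$ or $C_2$. The notation $X\approx Y$ means $|X-Y|\lesssim\tau$. We choose the absolute constant $C_1$ large. We then choose $C_2$ so large that every error term below that is $\lesssim\tau$ is at most $\eta$.

The algorithm estimates $2^{O(k)}$ probabilities, each to accuracy $2^{-O(k)}$ and each from fresh samples. By Hoeffding's inequality, $2^{O(k)}\log(2/\delta)$ samples make all estimates accurate with probability at least $1-\delta$. The lemmas of Section 4 assume (2) and this event.

## 4 PROBE-AND-MATCH LEARNING METHOD

The algorithm lists candidate masks, measures overlaps with probes, and solves a linear program. Sections 4.1 and 4.2 describe it, and Sections 4.3 and 4.4 analyze it.

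### 4.1 Candidate Masks from Third-order Marginals

For each output $i$, consider the matrix
$$G_i=\sum_{N\in A_i}w(N)\,\mathbf 1_N\mathbf 1_N^\top .$$
It has rank at most $k$, and its entries are determined by marginals of three outputs. Every true mask through $i$ is a Boolean vector in its range.

**Lemma 4.1 (Short list of candidate masks).** In time $2^{O(k)}$, apart from sampling, one can compute a list $\mathcal L$ of at most $n2^k$ masks that contains every $N$ with $w(N)\ge\tau$.

The proof is in Appendix B.

### 4.2 Matching Frequent Overlaps via Probes

Weights may be arbitrarily small, so the analysis splits each $A_i$ at a gap. Scan $A_i$ in order of increasing weight. Call the next mask *light* if its weight is at most $4\lambda+8\tau$, where $\lambda$ is the total light weight so far, and stop at the first failure. Let $\lambda_i$ be the final light weight and $A_i^+$ the set of remaining masks. Each step multiplies $\lambda+2\tau$ by at most $5$, so
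$$\lambda_i\le 2\cdot5^k\tau,\qquad w(N)>4\lambda_i+8\tau\quad\text{for all }N\in A_i^+.\tag{3}$$
The algorithm does not need to know this split.

**Definition 4.2 (Traces and probes).** The trace of $B\subseteq[n]$ at $i$ is $U_i(B)=A_i^+\cap H(B)$. For $U\subseteq A_i^+$, put
$$\rho_i(U)=w(A_i^+\setminus U),\qquad \pi_i(U)=P_w\big(U_i(B)=U\text{ for some }B\subseteq T\big).$$
A probe for $i$ is a pair $(F,E)$ such that $F\subseteq[n]$, the event $E$ is increasing in $T$ and depends only on $T\cap F$, and
$$U_i(T\cap F)=U_i(F)\quad\text{for every }T\in E.$$
Its trace is $U_i(F)$. Its value is $g_i(E)=-\ln P_w(i\in T\mid E)$.

The *basic probes* are $(\emptyset,\text{the sure event})$ and $(\{b\},\{b\in T\})$ for $b\in[n]$. The *product* of two probes is $(F\cup F',E\cap E')$, and their *merge* is $(F\cup F',E\cup E')$.

**Lemma 4.3 (Probes measure residual weight).** A product of probes is a probe whose trace is the union of their traces. A merge of probes with the same trace is a probe with that trace. Every probe of positive probability satisfies
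$$0\le g_i(E)-\rho_i(U_i(F))\le\lambda_i .$$

Merging pools many configurations that are individually too unlikely to observe but have the same trace. For each $i$, start with a list containing the basic probe with $F=\emptyset$. Put $\theta=\eta^6/(4n2^k)$, and do the following for $b=1,\dots,n$.

1. Add to the list the product of each current probe with $(\{b\},\{b\in T\})$.
2. Estimate the probabilities of the new probes to accuracy $\theta$. Delete those with estimates below $2\theta$.
3. While the list has more than $2^k$ probes, replace by its merge a pair that minimizes $\hat g_i(E)+\hat g_i(E')-2\hat g_i(E\cap E')$.

Here and below, $\hat g_i$ denotes an estimate of $g_i$ to accuracy $\tau$.

**Lemma 4.4 (Probes for all frequent traces).** The procedure takes time $2^{O(k)}$, apart from sampling. It returns at most $2^k$ probes, each of probability at least $\theta$. Every $U$ with $\pi_i(U)\ge\eta^6$ is the trace of one of them.

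Write $r_i^\mu(F)=\mu(H(i)\setminus H(F))$, which is linear in $\mu$. The algorithm finds any measure $\hat\nu\ge0$ on $\mathcal L$ satisfying
$$\big|r_i^{\hat\nu}(F)-\hat g_i(E)\big|\le 8^k\tau\tag{4}$$
for every $i$ and every product $(F,E)$ of three probes, each either basic or in the final list for $i$. Repetition is allowed. It outputs the OR circuit with law $P_{\hat\nu}$.

**Definition 4.5 (Known and rare sets).** A set $B\subseteq[n]$ is *known* if $\pi_i(U_i(B'))\ge\eta^6$ for all $i$ and all $B'\subseteq B$. It is *rare* if $\pi_i(U_i(B))<\eta$ for some $i$. Let $\mathcal R_s$ be the family of sets that contain a rare set of size at most $s$.

**Lemma 4.6 (Agreement on known sets).** Program (4) is feasible. For every solution $\hat\nu$ there is a measure $\nu\le\hat\nu$ with $\|\hat\nu-\nu\|_1\lesssim\tau$ such that:

(a) $\nu(H(B))\approx w(H(B))$ for every known $B$;

(b) for each $i$, the set $\operatorname{supp}\nu\cap H(i)\cap H(B)$ takes at most $2^k$ values as $B$ ranges over the known sets.

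The proofs are in Appendix C. We fix such a $\nu$ from now on.

### 4.3 Comparison via Isolating Polynomials

The norm $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients. We say that $f$ *isolates* $a$ in $A\subseteq\{0,1\}^n$ if $f(a)=1$ and $f=0$ on $A\setminus\{a\}$. The *columns* on $A$ are the vectors $(a_l)_{a\in A}$ for $l\in[n]$.

**Lemma 4.7 (Isolation up to few columns).** Let $A\subseteq\{0,1\}^n$ with $|A|\le k$, and let $R\ge2$ be an integer. There is $I\subseteq A$ such that:

(a) each $a\in I$ is isolated in $A$ by a polynomial of degree $O(\log^2R)$ and norm $(2k)^{O(R\log^3R)}$;

(b) there are at most $2^{1+k/R}$ distinct columns on $A\setminus I$.

Low-order marginals determine the weight of an isolated mask. On the other masks there are so few overlap patterns that a second moment estimate is nearly sharp. Together these facts compare $w$ and $\nu$ on a union of arbitrarily many small monotone events.

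Fix an absolute integer $s_0\ge2$ such that, for all $s\ge s_0$, the degree in Lemma 4.7 with $R=s^5$ is at most $3s/2-1$. Let $s_*$ be the first of $s_0,2s_0,4s_0,\dots$ that is at least $\lceil\log_2k\rceil$. Thus $s_*=O(\log k)$.

**Lemma 4.8 (Comparison on one partition interval).** Let $s_0\le s\le s_*$, and suppose that every subset of $Z\subseteq[n]$ of size at most $3s$ is known. Let $\mathcal W$ be any family of subsets of $Z$ of size at most $s$, and let $\mathcal E$ be the event that $T$ contains a member of $\mathcal W$. Then, for all $\gamma\in[0,1]$,
$$P_{\gamma\nu}(\mathcal E)\le M_s\,P_{\gamma w}(\mathcal E)+\eta,\qquad M_s=2^{\,1+2s^2+k/s^3}.$$

The proofs are in Appendix D.

### 4.4 Learning Guarantee via Uniform Partitions

Put $w_t=(1-t)w+t\nu$. Rare sets seldom appear under $w_0$, and we need the same along the whole segment.

To pass from sets of size $s$ to sets of size $2s$, we use a uniform partition into $s^2$ intervals. They are short enough that removing one interval's share of $w$ multiplies the probability of $\mathcal R_s$ by at most $2^{k/s}$. They are few enough that the factors from Lemma 4.8 multiply to $2^{O(s^4+k/s)}$. As $s$ doubles, these exponents sum to $O(k)$.

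**Lemma 4.9 (Rare sets stay rare along the segment).** For every $t\in[0,1]$, we have $P_{w_t}(\mathcal R_{s_*})\lesssim\eta$.

Outside $\mathcal R_{s_*}$, the projections $w^T$ and $\nu^T$ nearly coincide. The law of $T$ therefore barely moves as $t$ goes from $0$ to $1$.

**Theorem 4.10 (Learning with arbitrary wiring and biases).** There is an algorithm with the following guarantee. Given samples from any OR-gate distribution with $n$ outputs and fan-in at most $k$, it runs in time
$$\mathrm{poly}\big(n,\,2^k,\,1/\varepsilon,\,\log(1/\delta)\big).$$
With probability at least $1-\delta$, it outputs an OR-gate distribution within total variation distance $\varepsilon$ of the target.

**Theorem 4.11 (Learning with unbounded fan-in).** Suppose that all biases are at least a given $p>0$, with no bound on the fan-in. The same guarantee holds in time $(2n/\varepsilon)^{O(1/p)}\,\mathrm{poly}(\log(2/\delta))$. Within such a time bound one can also output a generator $\hat P$ with $\mathrm{KL}(P\,\|\,\hat P)\le\varepsilon$, where $P$ is the target. In particular, OR-gate distributions over uniform bits are learnable in polynomial time.

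The proofs are in Appendix E.

## 5 COMPARISON WITH EXACT RECOVERY AND MOMENT MATCHING

This section addresses two questions. Could an algorithm with this running time recover the distribution exactly? Could matching marginals of bounded order replace the probes? The classical parity construction gives a negative answer to both, already for uniform bits.

**Proposition 5.1 (Two obstructions).** Let $k=2^{t-1}$ with $t\ge3$.

(a) There are two distinct OR-gate distributions of fan-in $k$ at total variation distance at most $k(2k)^{-k/2}$. Exact learning therefore needs $k^{\Omega(k)}$ samples.

(b) There are two OR-gate distributions of fan-in $k$ with $2^{O(k)}$ outputs that agree on every set of $\log_2k$ outputs and are at total variation distance at least $1/2$.

The proof is in Appendix F. By part (a), the $k^{O(k)}$ dependence of Kearns et al. (1994) cannot be improved for their goal of exact learning.

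## 6 CONCLUSION AND LIMITATIONS

OR-gate distributions over uniform bits can be learned with a generator in polynomial time, whatever their wiring. With arbitrary biases, the same holds up to logarithmic fan-in.

The exponent of the polynomial is a large constant that we have not optimized. The output circuit may have more hidden bits and larger fan-in than the target, and its bits may be biased even when the true ones are uniform. The result does not cover noisy links. It also does not give polynomial time when outputs have many more than $\log n$ inputs with very small biases.

## A Preliminary Facts and Lemmas

### A.1 Standard Facts about Mask Measures

**(F1) Superposition.** If $T\sim P_\mu$ and $T'\sim P_{\mu'}$ are independent, then $T\cap T'\sim P_{\mu+\mu'}$. Also, $T\cap Z$ has law $P_{\mu^Z}$ on the ground set $Z$.

**(F2) Coupling.** Coupling the activations mask by mask gives $d_{\rm TV}(P_\mu,P_{\mu'})\le\|\mu-\mu'\|_1$.

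**(F3) Harris's inequality** (Harris, 1960). Two decreasing events $E,E'$ of independent bits satisfy $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$. Events increasing in $T$ are decreasing in the activations. In particular, (2) gives $P_w(B\subseteq T)\ge2^{-k|B|}$.

**(F4) Margulis–Russo formula.** For any event $\mathcal E$,
$$\frac{\partial P_\mu(\mathcal E)}{\partial\mu(N)}=\mathbb E_{T\sim P_\mu}\big[\mathbf 1_{\mathcal E}(T\setminus N)-\mathbf 1_{\mathcal E}(T)\big].$$
Indeed, let $u_1$ and $u_0$ be the probabilities of $\mathcal E$ with $N$ forced active and inactive. Both sides equal $e^{-\mu(N)}(u_1-u_0)$.

### A.2 Two Lemmas on Polynomials

The norm $\|\cdot\|$ is submultiplicative and bounds a polynomial on the cube. It does not increase when $z_l^2$ is replaced by $z_l$.

**Lemma A.1 (Interpolation on a small set).** If $A\subseteq\{0,1\}^n$ has at most $2^L$ points, with $L\ge0$ an integer, then each $a\in A$ is isolated in $A$ by a polynomial of degree at most $L$ and norm at most $4^{L^2}$.

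*Proof.* For $L=0$, use the constant $1$. For $L\ge1$, let $c$ be a coordinatewise majority vector of $A$.

If $a\ne c$, choose $l$ with $a_l\ne c_l$. At most $2^{L-1}$ points of $A$ agree with $a$ at $l$. Isolate $a$ among them by induction, and multiply by whichever of $z_l$ and $1-z_l$ equals $1$ at $a$. The resulting $f_a$ has degree at most $L$ and norm at most $2\cdot4^{(L-1)^2}$.

If $c\in A$, isolate it by $1-\sum_{a\ne c}f_a$. This has norm at most $2^{L+1}4^{(L-1)^2}\le4^{L^2}$. ∎

**Lemma A.2 (Isolated masks are identified).** Let $\mu,\mu'$ be mask measures on at most $2^k$ points. Suppose $\mu(H(B))\approx\mu'(H(B))$ for all $|B|\le m$, where $m=O(\log k)$. Suppose $a\in\operatorname{supp}\mu\cap H(i)$ is isolated in this set by a polynomial $f$ with $\deg f\le m/2-1$ and $\|f\|\lesssim1$. Then $\mu(a)\approx\mu'(a)$.

*Proof.* For nonempty $B$, inclusion-exclusion gives
$$\prod_{l\in B}z_l=\sum_{\emptyset\ne B'\subseteq B}(-1)^{|B'|+1}\mathbf 1_{H(B')}(z).$$
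Hence $\int h\,d\mu\approx\int h\,d\mu'$ whenever $h(0)=0$, $\deg h\le m$ and $\|h\|\lesssim1$.

Apply this to $h=z_if^2$ and to $h_l=h\cdot\mathbf 1[z_l\ne a_l]$, whose last factor is $z_l$ or $1-z_l$. These functions are nonnegative on the cube, with $\int h\,d\mu=\mu(a)$ and $\int h_l\,d\mu=0$. Since $h(a)=1$,
$$0\le\int h\,d\mu'-\mu'(a)\le\sum_l\int h_l\,d\mu'\lesssim\tau .$$
Therefore $\mu'(a)\approx\int h\,d\mu'\approx\mu(a)$. ∎

## B Proofs in Candidate Masks from Third-order Marginals

### B.1 Proof on Lemma 4.1: Short list of candidate masks

The $(a,b)$ entry of $G_i$ is $w(H(i)\cap H(a)\cap H(b))$. By (1) and inclusion-exclusion, it is a signed sum of logarithms of at most seven probabilities, each at least $2^{-3k}$. We can therefore obtain a symmetric rational $\hat G_i$ with
$$\|\hat G_i-G_i\|_{\rm op}\le\xi:=\frac{\tau}{10(k+1)^2}.$$
Let
$$\mathcal L_i=\{v\in\{0,1\}^n:\ \tau vv^\top\preceq\hat G_i+\xi\,\mathrm{Id}\}.$$
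This set contains every $N\in A_i$ with $w(N)\ge\tau$.

Let $V$ be the range of $G_i$. For $v\in\mathcal L_i$ and $u\perp V$, we have $\tau\langle u,v\rangle^2\le2\xi\|u\|_2^2$. So $v$ is within Euclidean distance $\kappa=1/(\sqrt5(k+1))$ of $V$.

In a matrix whose columns form a basis of $V$, choose a set $J$ of $\dim V\le k$ rows with largest absolute determinant. By Cramer's rule, each coordinate on $V$ is a combination of the coordinates in $J$ with coefficients in $[-1,1]$.

Suppose $v,v'\in\mathcal L_i$ agree on $J$. Their projections onto $V$ differ by at most $2\kappa$ in each coordinate of $J$, hence by at most $2k\kappa$ in every coordinate. Thus $\|v-v'\|_\infty\le2(k+1)\kappa<1$, and $v=v'$. This proves $|\mathcal L_i|\le2^k$.

The same bound holds for the test defined by any leading principal submatrix. Every prefix of a member of $\mathcal L_i$ passes the corresponding test. We can thus enumerate $\mathcal L_i$ one coordinate at a time, using at most $n2^{k+1}$ semidefiniteness tests. Take $\mathcal L=\bigcup_i\mathcal L_i\setminus\{\emptyset\}$. ∎

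## C Proofs in Matching Frequent Overlaps via Probes

### C.1 Proof on Lemma 4.3: Probes measure residual weight

Unions and intersections of increasing events are increasing. The claim about products then follows from $U_i(B\cup B')=U_i(B)\cup U_i(B')$. For a merge with common trace $U$, on either event we have
$$U\subseteq U_i\big(T\cap(F\cup F')\big)\subseteq U_i(F\cup F')=U.$$

On $E$, every mask in $U_i(F)$ meets $T$ and is therefore inactive. The masks in $A_i^+\setminus U_i(F)$ do not meet $F$, so $E$ does not depend on them. Hence
$$P_w(i\in T\mid E)=e^{-\rho_i(U_i(F))}\,\Pr(\text{all light masks of }A_i\text{ are inactive}\mid E).$$
By (F3), the last factor lies in $[e^{-\lambda_i},1]$. ∎

### C.2 Proof on Lemma 4.4: Probes for all frequent traces

We first show by induction that only probes of equal trace are merged. Consider two probes with traces $U,U'$. Since
$$\rho_i(U)+\rho_i(U')-2\rho_i(U\cup U')=w(U\triangle U'),$$
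Lemma 4.3 shows that their score in step 3 is within $2\lambda_i+4\tau$ of $w(U\triangle U')$. A list of more than $2^k$ probes contains two with equal trace, and their score is at most $2\lambda_i+4\tau$. By (3), every pair with different traces has a larger score. So all merges are valid.

Every retained probe has probability at least $\theta$, since merging only enlarges events. By (F3), each probability needed for $\hat g_i$, here or in (4), is at least $2^{-k}\theta^3=2^{-O(k)}$. Each product or merge adds one gate to a shared monotone circuit that computes all the events. This gives the running time.

At most $n2^k$ probes are deleted, each of probability at most $3\theta$. Their events have a union of probability less than $\eta^6$. Fix $T$ outside this union. We claim that after round $b$, every $B\subseteq T\cap[b]$ has a probe in the list with trace $U_i(B)$ whose event contains $T$.

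If $b\notin B$, use the probe from the previous round. If $b\in B$, use the product of the probe for $B\setminus\{b\}$ with the basic probe for $b$. Its event contains $T$, so it is not deleted. Merging preserves the claim.

If $\pi_i(U)\ge\eta^6$, some $T$ outside the union has a subset with trace $U$. Hence $U$ appears in the final list. ∎

### C.3 Proof on Lemma 4.6: Agreement on known sets

For every $F$, the number $r_i^w(F)$ lies between $\rho_i(U_i(F))$ and $\rho_i(U_i(F))+\lambda_i$. Restricting $w$ to $\mathcal L$ changes it by at most $k\tau$. By Lemma 4.3 and (3), this restriction satisfies (4), because $\lambda_i+(k+1)\tau\le8^k\tau$.

Now let $\hat\nu$ be any solution. For every $F$ occurring in (4),
$$r_i^{\hat\nu}(F)\approx\rho_i(U_i(F)).\tag{5}$$
Fix $i$. For each $U$ with $\pi_i(U)\ge\eta^6$, choose a final probe with trace $U$ and call its set $F_U$. This includes $U=\emptyset$. Consider the following pairs $(F,F')$:

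- the pair $(\emptyset,F_\emptyset)$;
- the pairs $(F_U\cup\{b\},F_{U'})$, where $U'=U\cup U_i(\{b\})$ and both $F_U$ and $F_{U'}$ are defined.

For each pair, the sets $F$, $F'$ and $F\cup F'$ occur in (4) and have the same trace. By (5),
$$\hat\nu\big(H(i)\cap(H(F)\triangle H(F'))\big)=r_i^{\hat\nu}(F)+r_i^{\hat\nu}(F')-2r_i^{\hat\nu}(F\cup F')\lesssim\tau .$$
Obtain $\nu$ by deleting the masks in these sets, for all $i$ and all pairs. There are at most $n(1+n2^k)$ such sets, so $\|\hat\nu-\nu\|_1\lesssim\tau$.

Let $B$ be known and let $N\in\operatorname{supp}\nu\cap H(i)$. Subsets of known sets are known. Adding the elements of $B$ one at a time therefore gives
$$N\in H(B)\iff N\in H(F_{U_i(B)}).$$
This proves (b). It also gives
$$r_i^\nu(B)=r_i^\nu(F_{U_i(B)})\approx\rho_i(U_i(B))\approx r_i^w(B).$$
For $B=\{b_1,\dots,b_m\}$ and any $\mu$, we have $\mu(H(B))=\sum_{l\le m}r^\mu_{b_l}(\{b_1,\dots,b_{l-1}\})$. Since $m\le n\le2^k$, part (a) follows. ∎

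## D Proofs in Comparison via Isolating Polynomials

### D.1 Proof on Lemma 4.7: Isolation up to few columns

Let $Q=C_0R^2$ for a large absolute constant $C_0$. Call $a\in A$ *peaked* if some linear form $\ell_a$ satisfies
$$\ell_a(a)=1,\qquad\|\ell_a\|\le Q,\qquad\sum_{b\in A}\ell_a(b)^2\le Q^2 .$$
Let $X$ be the set of peaked points, and let $Y=A\setminus X$.

**Step 1: there are at most $2^{1+k/(2R)}$ distinct columns on $Y$.** Choose one coordinate for each distinct column on $Y$. Let $l$ be uniform among the chosen coordinates, and let $x=(a_l)_{a\in A}$ be its column on $A$.

The matrix $\Sigma=\mathbb E\,xx^\top$ has trace at most $k$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalues at most $Q$. Then $\mathrm{Id}-\Pi$ has rank at most $k/Q$. Put
$$\sigma_a=\mathbb E(\Pi x)_a^2=(\Sigma\Pi)_{aa}\le1 .$$
The function $b\mapsto(\Sigma\Pi)_{ba}=\mathbb E[b_l(\Pi x)_a]$ is a linear form in $b$ of norm $\mathbb E|(\Pi x)_a|\le1$. Its value at $a$ is $\sigma_a$. Its squared values on $A$ sum to $((\Sigma\Pi)^2)_{aa}\le Q\sigma_a$. If $\sigma_a\ge1/Q$, dividing this form by $\sigma_a$ shows that $a$ is peaked.

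Consequently $\mathbb E\|(\Pi x)_Y\|_2^2\le k/Q$. At least half of the chosen columns thus satisfy $\|(\Pi x)_Y\|_2^2\le2k/Q$. Call these columns good.

The vectors $(\mathrm{Id}-\Pi)x$ lie in a ball of radius $\sqrt k$ in a space of dimension at most $k/Q$. Cover this ball by at most $(3\sqrt Q)^{k/Q}$ balls of radius $\sqrt{k/Q}$. Two good columns assigned to the same ball have Hamming distance on $Y$ at most
$$\big(2\sqrt{2k/Q}+2\sqrt{k/Q}\big)^2\le24k/Q .$$
The number of distinct columns on $Y$ is therefore at most
$$2\,(3\sqrt Q)^{k/Q}\,2^{k\,h_2(24/Q)}\le2^{1+k/(2R)},$$
where $h_2$ is the binary entropy. The last inequality holds when $C_0$ is large enough.

**Step 2: each point of $X$ can be isolated in $X$.** Put $L=\lceil\log_2(4Q^2)\rceil$. For $a\in X$, the set $\{b\in A:|\ell_a(b)|\ge1/2\}$ contains $a$ and has at most $2^L$ points. Let $q_a$ isolate $a$ in this set as in Lemma A.1. Define
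$$f_a=q_a\,\ell_a^{\,J},\qquad J=2L^2+L+1 .$$
Then $f_a(a)=1$, and
$$\sum_{b\in A\setminus\{a\}}|f_a(b)|\le4^{L^2}\,2^{-(J-2)}\,Q^2\le\tfrac12 .$$
So the matrix $\Gamma=(f_a(b))_{a,b\in X}$ is invertible, and $\Gamma^{-1}$ has absolute row sums at most $2$. The polynomial
$$\tilde f_a=\sum_{a'\in X}(\Gamma^{-1})_{aa'}f_{a'}$$
isolates $a$ in $X$. Its degree is at most $L+J=O(\log^2R)$, and its norm is at most $2\cdot4^{L^2}Q^J=2^{O(\log^3R)}$.

**Step 3: many columns give many isolated points.** Suppose there are more than $2^{1+k/R}$ distinct columns on $A$. By Step 1, more than $2^{k/(2R)}$ of them agree with one another on $Y$. These columns must vary at more than $k/(2R)$ points $a\in X$.

For each such $a$, there are coordinates $l,l'$ such that $z_l-z_{l'}$ vanishes on $Y$ and equals $1$ at $a$. Then $(z_l-z_{l'})\tilde f_a$ isolates $a$ in all of $A$. It has degree $O(\log^2R)$ and norm at most some $\Lambda=2^{O(\log^3R)}$.

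**Step 4: iteration.** Remove the points isolated in Step 3. Repeat Steps 1–3 on the remainder, with the same $k$, until it has at most $2^{1+k/R}$ columns. There are at most $2R$ rounds. Let $I$ be the set of removed points.

A polynomial $f$ from a later round need not vanish at the points $b$ removed in earlier rounds. Inductively, each such $b$ has a polynomial $f_b^*$ isolating it in the original $A$. Replace $f$ by $f-\sum_bf(b)f_b^*$. This preserves the degree bound, and after $j$ rounds all norms are at most $(2k\Lambda)^j$. Taking $j\le2R$ completes the proof. ∎

### D.2 Proof on Lemma 4.8: Comparison on one partition interval

We may assume $\gamma>0$. By (F1), we can work on the ground set $Z$ with $\mu=\gamma w^Z$ and $\mu'=\gamma\nu^Z$. Both parts of Lemma 4.6 pass to these projections, for $i\in Z$ and subsets of $Z$ of size at most $3s$.

**Step 1: removing the identified masks.** For each $i\in Z$, apply Lemma 4.7 to $\operatorname{supp}\mu\cap H(i)$ with $R=s^5$, obtaining $I_i$. Since $s=O(\log k)$, the isolating polynomials have norm $\lesssim1$. Their degree is at most $3s/2-1$.

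The set $I=\bigcup_iI_i$ has at most $nk$ masks. Lemma A.2 gives
$$\sum_{a\in I}|\mu(a)-\mu'(a)|\lesssim\tau .$$
By (F2), changing $\mu'$ to equal $\mu$ on $I$ changes the probability of $\mathcal E$ by at most $\eta$.

After this change, condition on the activations in $I$, which have the same law in both models. Delete from $\mathcal W$ every set met by an active mask of $I$. Let $\alpha,\alpha'$ be the restrictions of $\mu,\mu'$ to the masks outside $I$. They satisfy
$$\alpha(H(B))\approx\alpha'(H(B))\qquad(B\subseteq Z,\ |B|\le3s).\tag{6}$$
It suffices to prove $P_{\alpha'}(\mathcal E)\le M_sP_\alpha(\mathcal E)$ for the reduced family $\mathcal W$, which we may assume is nonempty.

**Step 2: a fractional cover.** Put $D_B=\operatorname{supp}\alpha\cap H(B)$. For $B\in\mathcal W$, let
$$\mathcal C(B)=\{D_B\cap D_{B'}:B'\in\mathcal W\},\qquad \mathcal C=\bigcup_{B\in\mathcal W}\mathcal C(B).$$
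The set $D_B\cap D_{B'}$ is the union of the sets $D_{\{i\}}\cap D_{\{l\}}$ over $i\in B$ and $l\in B'$. For fixed $i$, these sets are columns on a subset of $(\operatorname{supp}\mu\cap H(i))\setminus I_i$. Together with the empty set, they take at most $2^{2+k/s^5}$ values. Hence
$$|\mathcal C(B)|\le2^{s^2(2+k/s^5)}=M_s/2 .\tag{7}$$

Maximize $\sum_{B\in\mathcal W}u_B$ over $u\ge0$ subject to
$$\sum_{B:\,C\subseteq D_B}u_B\le e^{-\alpha(C)}\qquad(C\in\mathcal C).\tag{8}$$
The optimum $\Phi$ is positive, and it is finite because $D_B\in\mathcal C$ for each $B$. Fix an optimal $u$. By linear programming duality, there is $v\ge0$ with
$$\sum_{C\in\mathcal C}v_Ce^{-\alpha(C)}=\Phi,\qquad\sum_{C\in\mathcal C:\,C\subseteq D_B}v_C\ge1\quad(B\in\mathcal W).\tag{9}$$

**Step 3: lower bound under $\alpha$.** Let $\Xi=\sum_Bu_Be^{\alpha(D_B)}\mathbf 1[B\subseteq T]$. Under $P_\alpha$, we have $\mathbb E\,\Xi=\Phi$. By (7) and (8),
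$$\mathbb E\,\Xi^2=\sum_{B,B'}u_Bu_{B'}e^{\alpha(D_B\cap D_{B'})}\le\sum_Bu_B\sum_{C\in\mathcal C(B)}e^{\alpha(C)}\sum_{B':\,C\subseteq D_{B'}}u_{B'}\le\frac{\Phi M_s}{2}.$$
The Cauchy–Schwarz inequality gives
$$P_\alpha(\mathcal E)\ge\frac{(\mathbb E\,\Xi)^2}{\mathbb E\,\Xi^2}\ge\frac{2\Phi}{M_s}.$$

**Step 4: upper bound under $\alpha'$.** Fix $C\in\mathcal C$ and write $C=D_B\cap D_{B'}$ with $B,B'\in\mathcal W$. Define
$$K=H(B)\cap H(B'),\qquad \widehat C=\bigcap_{B''\in\mathcal W:\,C\subseteq D_{B''}}H(B'')\subseteq K.$$
By (6) and inclusion-exclusion, $\alpha'(K)\approx\alpha(K)=\alpha(C)$.

For each $B''$ in this intersection, $\alpha(K\setminus H(B''))=0$. Moreover,
$$\mathbf 1_{K\setminus H(B'')}=\mathbf 1_{H(B\cup B'')}+\mathbf 1_{H(B'\cup B'')}-\mathbf 1_{H(B\cup B'\cup B'')}-\mathbf 1_{H(B'')}.$$
So (6) gives $\alpha'(K\setminus H(B''))\lesssim\tau$.

The set $K$ is covered by the sets $H(i)$ with $i\in B$. For each such $i$, Lemma 4.6(b) shows that the sets $K\setminus H(B'')$ have at most $2^k$ distinct intersections with $\operatorname{supp}\alpha'\cap H(i)$. A union bound over at most $s2^k$ sets gives $\alpha'(K\setminus\widehat C)\lesssim\tau$. In particular,
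$$\alpha'(\widehat C)\ge\alpha(C)-\ln2 .$$

If some $B''\in\mathcal W$ is contained in $T$, then no mask of $\widehat C$ is active for any $C\subseteq D_{B''}$ in $\mathcal C$. By (9) and Step 3,
$$P_{\alpha'}(\mathcal E)\le\sum_Cv_Ce^{-\alpha'(\widehat C)}\le2\Phi\le M_sP_\alpha(\mathcal E).\qquad∎$$

## E Proofs in Learning Guarantee via Uniform Partitions

### E.1 Proof on Lemma 4.9: Rare sets stay rare along the segment

We begin with three observations.

(i) For all $s$, we have $P_w(\mathcal R_s)\le\zeta:=n2^k\eta$. Indeed, if $T$ contains a rare set, then the event defining $\pi_i(U)$ occurs for one of at most $n2^k$ pairs $(i,U)$ with $\pi_i(U)<\eta$.

(ii) If $Z\notin\mathcal R_s$, every subset of $Z$ of size at most $6s$ is known. Such a set, and each of its subsets, is a union of six subsets of $Z$ of size at most $s$, none of which is rare. The claim follows because (F3) gives $\pi_i(U\cup U')\ge\pi_i(U)\pi_i(U')$.

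(iii) If $C_1\ge s_0$, then $\mathcal R_{s_0}$ is empty, since $\pi_i(U_i(B))\ge P_w(B\subseteq T)\ge2^{-k|B|}$.

Put $\beta_s=\sup_{t\in[0,1]}P_{w_t}(\mathcal R_s)$, so that $\beta_{s_0}=0$. Let $s\ge s_0$ with $2s\le s_*$, and fix $t$. Partition $[0,t]$ into $s^2$ intervals of length $\gamma=t/s^2$. For $0\le j<s^2$, define the nonnegative measure
$$\omega_j=(1-(j+1)\gamma)\,w+j\gamma\,\nu .$$
Then
$$w_{j\gamma}=\omega_j+\gamma w,\qquad w_{(j+1)\gamma}=\omega_j+\gamma\nu .$$
Draw $Z\sim P_{\omega_j}$. By (F1), intersecting $Z$ with an independent draw from $P_{\gamma w}$ or $P_{\gamma\nu}$ gives the law at the left or right endpoint of the interval, respectively.

If $Z\in\mathcal R_s$, fix a rare subset of $Z$ of size at most $s$. It survives the intersection with a draw from $P_{\gamma w}$ with probability at least $2^{-\gamma sk}\ge2^{-k/s}$. Therefore
$$\Pr(Z\in\mathcal R_s)\le2^{k/s}\beta_s .$$

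If $Z\notin\mathcal R_s$, then (ii) lets us apply Lemma 4.8 with size parameter $2s$. Take $\mathcal W$ to be the family of rare subsets of $Z$ of size at most $2s$. Writing $\varphi_j=P_{w_{j\gamma}}(\mathcal R_{2s})$ and averaging over $Z$, we obtain
$$\varphi_{j+1}\le M_{2s}\,\varphi_j+2^{k/s}\beta_s+\eta .$$

We have $\varphi_0\le\zeta$ by (i), and $(M_{2s})^{s^2}\le2^{9s^4+k/s}$. Iterating over the $s^2$ intervals and taking the supremum over $t$ gives
$$\beta_{2s}\le2^{9s^4+k/s}\Big(\zeta+s^2\big(2^{k/s}\beta_s+\eta\big)\Big).$$
Since $\eta\le\zeta$, it follows that
$$\beta_{2s}+\zeta\le2^{12s^4+2k/s}\,(\beta_s+\zeta).$$
Multiply these inequalities over $s=s_0,2s_0,\dots,s_*/2$. The exponents sum to $O(s_*^4+k)=O(k)$, with an absolute constant. Hence $\beta_{s_*}\lesssim\zeta\lesssim\eta$. ∎

### E.2 Proof on Theorem 4.10: Learning with arbitrary wiring and biases

Let $Z\notin\mathcal R_{s_*}$. By (ii) above and Lemma 4.6(a), we have $w^Z(H(B))\approx\nu^Z(H(B))$ for all $B\subseteq Z$ with $|B|\le6s_*$.

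For each $i\in Z$, the set $\operatorname{supp}w^Z\cap H(i)$ has at most $k$ points. Lemma A.1 isolates each of them with degree at most $\lceil\log_2k\rceil\le3s_*-1$ and norm $\lesssim1$. Lemma A.2 then gives $\nu^Z(a)\approx w^Z(a)$ for every $a\in\operatorname{supp}w^Z$.

Since also $\nu^Z(H(i))\approx w^Z(H(i))$ for each $i\in Z$, the mass of $\nu^Z$ outside $\operatorname{supp}w^Z$ is $\lesssim\tau$. Thus
$$\|\nu^Z-w^Z\|_1\le\eta\qquad(Z\notin\mathcal R_{s_*}).\tag{10}$$
Singletons are known, so $w(H(i))$ and $\nu(H(i))$ are at most $k$. For arbitrary $Z$ we therefore have $\|\nu^Z-w^Z\|_1\le2nk$.

For any event $\mathcal E$, (F4) gives
$$\frac{d}{dt}P_{w_t}(\mathcal E)=\mathbb E_{T\sim P_{w_t}}\sum_N\big(\nu(N)-w(N)\big)\big[\mathbf 1_{\mathcal E}(T\setminus N)-\mathbf 1_{\mathcal E}(T)\big].$$
The bracket depends on $N$ only through $N\cap T$. It vanishes when $N\cap T$ is empty, and its absolute value is at most $1$. By (10) and Lemma 4.9,
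$$\Big|\frac{d}{dt}P_{w_t}(\mathcal E)\Big|\le\mathbb E_{T\sim P_{w_t}}\|\nu^T-w^T\|_1\le\eta+2nk\,P_{w_t}(\mathcal R_{s_*})\lesssim\eta .$$
Integrating over $t$, and applying (F2) to $\nu$ and $\hat\nu$, gives $d_{\rm TV}(P_w,P_{\hat\nu})\lesssim\eta$. The implied constant does not depend on $C_1$. By (2), the distance is at most $\varepsilon/4$ once $C_1$ is large enough.

The output has one hidden bit of bias $1-e^{-\hat\nu(N)}$ for each $N\in\mathcal L$. One further bit of bias $1$ feeds the outputs made constant in Section 3.2. Rounding the biases to $O(k)$ binary digits costs at most $\varepsilon/8$. Including the normalization, the total error is at most $3\varepsilon/8+\varepsilon/4+\varepsilon/8<\varepsilon$.

Program (4) has $2^{O(k)}$ variables and constraints, with rational data of $O(k)$ bits. With Lemmas 4.1 and 4.4, the total time is $2^{O(k)}\mathrm{poly}(\log(2/\delta))$ for the normalized $k$. This is the stated bound for the original $k$. ∎

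### E.3 Proof on Theorem 4.11: Learning with unbounded fan-in

An output of fan-in $d$ is zero with probability at most $e^{-pd}$. Every output retained in Section 3.2 therefore has fan-in at most $p^{-1}\ln(8n/\varepsilon)$. Running the algorithm with this bound gives the claim in total variation.

For KL divergence, first learn $P'$ with $d_{\rm TV}(P,P')\le\varepsilon'\le1/2$. Output $\hat P=(1-\varepsilon')P'+\varepsilon'\,\mathrm{Unif}(\{0,1\}^n)$. Then $d_{\rm TV}(P,\hat P)\le2\varepsilon'$ and $\hat P\ge\varepsilon'2^{-n}$ everywhere.

At points where $P\le2\hat P$, we have $P\ln(P/\hat P)\le2(P-\hat P)_+$. At all other points, $P\le2(P-\hat P)$ and $\ln(P/\hat P)\le\ln(2^n/\varepsilon')$. Summing gives
$$\mathrm{KL}(P\,\|\,\hat P)\le4\varepsilon'\ln(2^n/\varepsilon').$$
This is at most $\varepsilon$ when $\varepsilon'$ is a sufficiently small constant multiple of $(\varepsilon/n)^2$. ∎

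## F Proofs in Comparison with Exact Recovery and Moment Matching

### F.1 Proof on Proposition 5.1: Two obstructions

(a) Take $t$ outputs. The first circuit has one uniform hidden bit for each nonempty mask of even size. The second has one for each mask of odd size. Call these the core bits, and give every output $k/2$ further private bits. All outputs then have fan-in $k$.

For a proper subset $B\subset[t]$, exactly $2^{t-1}-2^{t-|B|-1}$ core bits feed $B$ in either circuit. For $B=[t]$, the counts are $k-1$ and $k$. So the probabilities $\Pr(B\subseteq T)$ agree except at $B=[t]$, where they differ by a positive amount of at most $2^{-tk/2}$.

By Möbius inversion, each of the $2^t$ point probabilities differs by this same amount. The total variation distance is thus positive and at most $2^{t-1}2^{-tk/2}=k(2k)^{-k/2}$. Distinguishing two laws at distance $\Delta$ requires $\Omega(1/\Delta)$ samples.

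(b) Replace each output by a group of $2^{k/2}$ outputs. Each has the same core bits as the original and its own $k/2$ private bits. Any $t-1=\log_2k$ outputs miss some group, so their joint law is the same in both circuits.

The event that every group contains a zero has probability $2^{1-k}\psi$ in the first circuit and $2^{-k}\psi$ in the second, where
$$\psi=\Big(1-\big(1-2^{-k/2}\big)^{2^{k/2}}\Big)^t\ge2^{-t}.$$
Now take $2^{O(k)}$ independent copies of each circuit. Marginals on $t-1$ outputs still agree. By Hoeffding's inequality, the fraction of copies in which this event occurs distinguishes the two laws with advantage at least $1/2$. ∎
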